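\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\dist}{dist}

\title{\bf Two-point Razumikhin functions characterize input-to-state
stability with a delay-independent gain for systems with time-varying
delays and additive disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

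\begin{document}
\maketitle

\begin{abstract}
We consider nonlinear systems with time-varying discrete or distributed
delays, a continuous right-hand side (uniformly so on bounded sets), and an
input that includes an additive disturbance. We show that such a system is
input-to-state stable for all bounded delays, with a common gain, if and only
if a smooth function of two points, the present state and one past state,
satisfies two pointwise inequalities of Razumikhin type. A scalar polynomial
example shows that functions of one point do not suffice. These properties are
also equivalent to global attractivity of the undelayed system together with
an a priori bound on periodic solutions, and they yield one stability estimate
for all delays, including unbounded ones.
\end{abstract}

\section{Introduction}

A positive definite and radially unbounded $C^1$ function $V$ is called a
Razumikhin function for the system $\dot x(t)=f(x(t),(x(t-\tau_k(t)))_k,u(t))$ if
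\begin{equation}\label{classical}
V(x)\geq\max\big\{\sup_k\pi(V(y_k)),\,\chi(|u|)\big\}
\quad\Rightarrow\quad \nabla V(x)\cdot f(x,y,u)\leq-\alpha(|x|),
\end{equation}
where $\pi,\chi\in\Kinf$, $\pi(r)<r$ for $r>0$, and $\alpha$ is continuous and
positive definite. Such a function guarantees input-to-state stability (ISS)
for all bounded time-varying delays, with a gain that does not depend on the
delays \cite{Raz56,Tee98}.

Razumikhin functions and Lyapunov--Krasovskii functionals are the two basic
tools of stability theory for nonlinear delay systems \cite{CKPW23}. The
former have the advantage of being defined on a finite-dimensional space, and
\eqref{classical} is checked point by point. The latter have the advantage of
being necessary: the converse theorems for ordinary differential equations
(ODEs) \cite{LSW96,SoW95} have counterparts for functionals on
infinite-dimensional state spaces \cite{KPJ08,HMS15,BaM26}. It is natural to
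ask whether the conclusion of Razumikhin's theorem can always be certified by
pointwise inequalities for a function of finitely many variables.

Partial answers are available. Efimov and Aleksandrov \cite{EfA24} give
necessary and sufficient conditions for the Razumikhin method to apply to a
class of retarded systems. For delay difference equations, Razumikhin-type
conditions become necessary once they are imposed along solutions over a long
enough horizon \cite{GLR13}. Exact delay-independent criteria are known for
homogeneous positive systems \cite{FCJ14}, and recent sufficient conditions for
nonlinear systems are in \cite{LeW25}. We know of no condition of the above
kind that is necessary and sufficient without structural assumptions on $f$.

Condition \eqref{classical} treats the delayed states as inputs of an ODE.
Brivadis, Chaillet, Mironchenko and Wirth \cite{BCMW24}, building on
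\cite{MaH23}, proved that this loses nothing on bounded time intervals: for
finitely many constant delays, forward completeness on $L^\infty\times\R^n$ is
equivalent to boundedness of the reachable sets of that ODE. They deduced that
global asymptotic stability is uniform on $L^\infty\times\R^n$, which is false
for continuous initial conditions \cite{MaH23,CWMB24}. On an infinite time
interval, something is lost. A solution must itself visit the values that are
later fed back to it, whereas \eqref{classical} admits every value in a
sublevel set of $V$.

In this paper, \emph{we let the weight of a past state depend on the present
state, and we show that the resulting two-point Razumikhin functions are
necessary and sufficient for ISS under all bounded time-varying delays with a
common gain.} Apart from a continuity requirement on $f$, the only assumption is
that the input includes an additive disturbance, with an arbitrary positive
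weight. We also show that these properties follow from a non-uniform
asymptotic gain common to all smooth periodic delays, in the spirit of
\cite{SoW96}. They even follow from attractivity at zero delay and a bound on
periodic solutions, which parallels the exclusion of imaginary characteristic
roots in the linear theory \cite{HIT85}.

The proof borrows several ideas. Non-recurrent behavior is removed by monotone
functions, as in Conley's theory \cite{Con78}. This is done recursively, with
fewer admissible delayed values at each step, in analogy with the progress
measures used for fairness conditions in automata theory \cite{KlK91}. The
successive functions are added with small weights, as in Matrosov-type
constructions \cite{MaN07}. Smoothing uses a robustness margin, as in
\cite{CLS98}, and the passage from local to global uses a set-valued version of
the paths of decay of \cite{DRW10}.

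Section~\ref{sec:setting} introduces the systems and the associated ODE.
The converse theorem is the subject of Section~\ref{sec:main}.
Section~\ref{sec:rel} compares one-point and two-point functions and
identifies the asymptotic gain.

\subsubsection*{Notation}
$B_r$ is the closed Euclidean ball of $\R^n$ with center $0$ and radius $r$,
and $A^2=A\times A$. Smooth means $C^\infty$. The classes $\Kinf$ and $\KL$ have
their usual meaning \cite{CKPW23}. For a function of $(x,q)\in\R^n\times\R^n$,
$\nabla_x$ is the gradient in the first argument. The symbol $\|\cdot\|$ denotes
the supremum norm for initial conditions and solutions, and the essential
supremum norm for inputs.

\section{Time-delay systems and two-point functions}\label{sec:setting}

The delays are indexed by $k\in[0,1]$, and this index set carries a Borel
probability measure $\nu$. Let $\YY=L^\infty(\nu;\R^n)$. For $y=(y_k)_k\in\YY$,
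statements about all $y_k$ are meant for $\nu$-almost all $k$, and $\sup_k$ is
the essential supremum. Points of $\R^n$ are identified with constant elements
of $\YY$. Consider
\begin{equation}\label{syst}\tag{TDS}
\dot x(t)=f\big(x(t),(x(t-\tau_k(t)))_k,u(t)\big)+\varrho(x(t))\,w(t),
\end{equation}
where $x(t),w(t)\in\R^n$ and $u(t)\in\R^m$. Our standing assumptions are:
\begin{itemize}
\item $f(0,0,0)=0$, and on each bounded subset of $\R^n\times\YY\times\R^m$ the
map $f$ is bounded and uniformly continuous, the distance in $y$ being that of
$L^1(\nu)$;
\item the weight $\varrho:\R^n\to(0,\infty)$ is continuous.
\end{itemize}
If $\nu$ consists of $p$ atoms, we have $p$ discrete delays and $f$ is any
continuous map vanishing at the origin. In general, $f$ may also depend on
distributed terms $\int G(k,x,y_k)\,d\nu(k)$ with continuous $G$. We write
\[
d=(u,w),\quad |d|=\max(|u|,|w|),\quad g(x,y,d)=f(x,y,u)+\varrho(x)w,\quad
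F_s(x,y)=\{g(x,y,d): |d|\leq s\}.
\]

A \emph{delay} is a Borel map $\tau:(t,k)\mapsto\tau_k(t)\in\R_+$. It is
\emph{smooth periodic} if it is bounded and all $\tau_k$ are smooth and have a
common period. Inputs $d$ are measurable and essentially bounded. Initial
conditions are bounded Borel maps $x_0:(-\infty,0]\to\R^n$. A \emph{solution}
is an extension $x$ of $x_0$ to some $(-\infty,T)$ that is locally absolutely
continuous on $[0,T)$ and satisfies \eqref{syst} almost everywhere there. By
the usual argument based on Schauder's theorem, solutions exist and bounded
maximal solutions are global. Uniqueness is not needed, since all the
properties below concern all solutions. A \emph{periodic solution} is a
solution that is periodic on $\R$, with a period shared by the delay and the
input.

To treat all delays at once, we measure time by the number of renewals of the
memory.

\begin{definition}
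A \emph{clock} for the delay $\tau$ is a nondecreasing $1$-Lipschitz function
$\theta:\R\to\R_+$, null on $(-\infty,0]$, such that
$\theta(t)-\theta(t-\tau_k(t))\leq1$ for all $t\geq0$ and all $k$.
\end{definition}

\begin{remark}\label{rem:clock}
The function $\theta=0$ is always a clock. If $\tau\leq h$, so is
$\theta(t)=\max(t,0)/(1+h)$. If $\inf_k(t-\tau_k(t))\to\infty$, there is an
unbounded clock: take $t_0=0$ and $t_{j+1}\geq t_j+1$ such that
$t-\tau_k(t)\geq t_j$ for $t\geq t_{j+1}$, and interpolate the values
$\theta(t_j)=j/2$ linearly.
\end{remark}

We now define the functions that are the object of the paper.

\begin{definition}\label{def:two}
Let $U:\R^n\times\R^n\to\R_+$ be continuous, and $C^1$ on $\{U>0\}$. Assume
that $V(x):=U(x,x)$ is positive definite and radially unbounded. We call $U$ a
\emph{two-point Razumikhin function} for \eqref{syst} if there is
$\chi\in\Kinf$ such that, with
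\[
\mu(x,y,d):=\max\Big\{\tfrac12\sup_kU(x,y_k),\ \chi(|d|)\Big\},
\]
the following holds for all $x,q\in\R^n$, $y\in\YY$ and $d\in\R^m\times\R^n$:
\begin{align}
V(x)>\mu(x,y,d)&\quad\Rightarrow\quad \nabla V(x)\cdot g(x,y,d)\leq-V(x),
\tag{R1}\label{R1}\\
U(x,q)>\mu(x,y,d)&\quad\Rightarrow\quad \nabla_xU(x,q)\cdot g(x,y,d)\leq0.
\tag{R2}\label{R2}
\end{align}
\end{definition}

One may think of $U(x,q)$ as the weight of a past state $q$ seen from the
present state $x$. Condition \eqref{R2} says that the largest weights do not
increase as $x$ moves. If $U(x,q)=V(q)$, then \eqref{R2} is trivial and
\eqref{R1} is a normalized form of \eqref{classical}.

As in \cite{MaH23,BCMW24}, we associate with \eqref{syst} the equation
\begin{equation}\label{ode}\tag{ODE}
\dot z(t)=g(z(t),v(t),d(t)).
\end{equation}

\begin{definition}
Let $K\subset\R^n$ be compact and $s\geq0$. A \emph{$(K,s)$-path} is a solution
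$z:[0,T]\to\R^n$ of \eqref{ode}, with $T\geq0$, for some $d$ with $\|d\|\leq s$
and some Borel map $(t,k)\mapsto v_k(t)\in K$. An \emph{$s$-loop} is a curve
$z:[0,T]\to\R^n$ with $T>0$ and $z(0)=z(T)$ that is a $(z([0,T]),s)$-path.
\end{definition}

Thus a loop uses as delayed values only points that it visits. The next lemma
says that small errors can be absorbed by $w$.

\begin{lemma}\label{lem:pert}
Let $r>0$ and $0\leq s<s'$. For every sufficiently small $\eps\in(0,1]$:
\begin{enumerate}[label=(\alph*)]
\item if $x,y_k\in B_r$, $|x'-x|\leq\eps$, $|y'_k-y_k|\leq\eps$,
$|\zeta|\leq\eps$ and $|d|\leq s$, then $g(x,y,d)+\zeta=g(x',y',d')$ for some
$d'$ with $|d'|\leq s'$ that depends continuously on these data;
\item if $K,K'$ are compact, $K\subset B_r\cap(K'+B_\eps)$, $z$ is a
$(K,s)$-path in $B_r$, and $e$ is Lipschitz with $|e|,|\dot e|\leq\eps$, then
$z+e$ is a $(K',s')$-path.
\end{enumerate}
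\end{lemma}

\begin{proof}
For (a), keep $u$ and set $w'=(g(x,y,d)+\zeta-f(x',y',u))/\varrho(x')$. By
uniform continuity, $|w'|\leq s'$ if $\eps$ is small. For (b), compose $v$ with
a Borel nearest-point map onto $K'$ and apply (a).
\end{proof}

\begin{lemma}\label{lem:loop}
Let $s<s'$. Every $s$-loop, extended periodically, is a uniform limit of
periodic solutions of \eqref{syst} with smooth periodic delays and inputs
bounded by $s'$.
\end{lemma}

\begin{proof}
Extend $z$, $v$ and $d$ with period $T$. The map
$(t,a)\mapsto\min\{\sigma\geq0:z(t-\sigma)=a\}$ is lower semicontinuous on
$\R\times z(\R)$ and bounded by $T$. Evaluating it at $(t,v_k(t))$ gives a
periodic delay $\tau$ with $v_k(t)=z(t-\tau_k(t))$. Let $\tilde\tau$ be a
mollification of $\tau$ in $t$, and set
\[
\Delta(t)=g\big(z(t),(z(t-\tilde\tau_k(t)))_k,d(t)\big)-\dot z(t),\qquad
\bar\Delta=\frac1T\int_0^T\Delta,\qquad e(t)=\int_0^t(\Delta-\bar\Delta).
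\]
As the mollification radius tends to zero, $\tilde\tau\to\tau$ in
$L^1(dt\,d\nu)$ over a period. Hence $\Delta\to0$ in $L^1(0,T)$, so
$\bar\Delta\to0$ and $\|e\|\to0$. The function $x=z+e$ is periodic, and
$\dot x(t)=g(z(t),(z(t-\tilde\tau_k(t)))_k,d(t))-\bar\Delta$. By
Lemma~\ref{lem:pert}(a), for small radii $x$ solves \eqref{syst} with delay
$\tilde\tau$ and a periodic input bounded by $s'$.
\end{proof}

Reachable sets of \eqref{ode} provide smooth monotone functions. Let
$\phi_\eta$ be a smooth probability density that is supported in $B_\eta$ and
positive in its interior.

\begin{lemma}\label{lem:barrier}
Let $K$ be compact, $a\in K$, $N\supset K$ open, and $0\leq s<s'$. Let $S$ be
the closure of the set of endpoints of $(K,s')$-paths that start at $a$ and stay
in $N$. For all small $\eta>0$, the function
$\psi=\mathbf 1_{\R^n\setminus S}*\phi_\eta$ satisfies $\psi(a)<1$ and
\begin{equation}\label{barrier}
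\nabla\psi(x)\cdot\xi\leq-\eta|\nabla\psi(x)|
\qquad\text{whenever } x,y_k\in K+B_\eta,\ \xi\in F_s(x,y).
\end{equation}
\end{lemma}

\begin{proof}
Take $\eps$ from Lemma~\ref{lem:pert} for a ball containing $K+B_1$, and let
$\eta\leq\eps/3$ satisfy $K+B_{4\eta}\subset N$. Fix $x,y,\xi$ as in
\eqref{barrier}, $|\zeta|\leq\eta$ and $t_0=\eta/(|\xi|+\eta)$. If
$|x'-x|\leq2\eta$, then $[0,t_0]\ni t\mapsto x'+t(\xi+\zeta)$ is a
$(K,s')$-path in $N$, by Lemma~\ref{lem:pert}(a). Approximating points of $S$ by
endpoints, we find that $x'\in S$ and $|x'-x|\leq\eta$ imply
$x'+t(\xi+\zeta)\in S$ for $t\in[0,t_0]$. Therefore
$\psi(x+t(\xi+\zeta))\leq\psi(x)$, and $\nabla\psi(x)\cdot(\xi+\zeta)\leq0$.
Maximizing over $\zeta$ gives \eqref{barrier}. Taking $x=y=x'=a$ shows that $S$
contains the ball $a+t_0\xi+B_{t_0\eta}\subset a+B_\eta$, so $\psi(a)<1$.
\end{proof}

\section{Main result}\label{sec:main}

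\begin{theorem}\label{th:main}
Under the standing assumptions, the following statements about \eqref{syst} are
equivalent.
\begin{enumerate}[label=(\roman*)]
\item \emph{(ISS with a common gain.)} There is $\gamma\in\Kinf$ such that, for
each bounded delay $\tau$, there is $\beta_\tau\in\KL$ for which all solutions
satisfy $|x(t)|\leq\beta_\tau(\|x_0\|,t)+\gamma(\|d\|)$ for $t\geq0$.
\item \emph{(Asymptotic gain.)} There is $\gamma\in\Kinf$ such that, for all
smooth periodic delays and continuous initial conditions, all maximal solutions
are global and satisfy $\limsup_{t\to\infty}|x(t)|\leq\gamma(\|d\|)$.
\item \emph{(Bound on periodic solutions.)} All maximal solutions of
$\dot x=f(x,x,0)$ are global and tend to $0$, and there is $\gamma\in\Kinf$
such that all periodic solutions of \eqref{syst} with smooth periodic delays
satisfy $\|x\|\leq\gamma(\|d\|)$.
\item There is a two-point Razumikhin function $U\in C^\infty(\R^n\times\R^n)$.
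\item There is a two-point Razumikhin function.
\item \emph{(Uniform ISS.)} There are $\beta\in\KL$ and $\gamma\in\Kinf$ such
that, for every delay and every clock $\theta$ for it, all solutions satisfy
$|x(t)|\leq\beta(\|x_0\|,\theta(t))+\gamma(\|d\|)$ for $t\geq0$.
\end{enumerate}
The gain $\gamma$ may differ from one statement to another.
\end{theorem}

The proof follows the cycle
\[
\text{(vi)}\Rightarrow\text{(i)}\Rightarrow\text{(ii)}\Rightarrow\text{(iii)}
\Rightarrow\text{(iv)}\Rightarrow\text{(v)}\Rightarrow\text{(vi)}.
\]
By Remark~\ref{rem:clock}, (vi) gives (i) with
$\beta_\tau(r,t)=\beta(r,t/(1+h))$ when $\tau\leq h$. The implications
(i)$\Rightarrow$(ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v) are immediate.
We are left with (v)$\Rightarrow$(vi) and (iii)$\Rightarrow$(iv).

\subsection{Proof that (v) implies (vi)}

We use a first-failure argument, as is customary in Razumikhin's method
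\cite{Mys95}. Consider a solution $x$, let $r=\|x_0\|$, and choose
$M>\max_{B_r^2}U$. Set
\[
c=\chi(\|d\|),\qquad b(t)=M(2/3)^{\theta(t)}+c,\qquad
\underline b(t)=\max\{\tfrac34b(t),c\}<b(t).
\]
For $t\geq0$, let $\MM(t)$ be the set of pairs $(\sigma,q)$ such that
$\theta(t)-\theta(\sigma)\leq1$ and either $\sigma=0$ and $q\in B_r$, or
$0<\sigma\leq t$ and $q=x(\sigma)$. We claim that
\begin{equation}\label{claim}
U(x(t),q)<b(\sigma)\qquad\text{for all }(\sigma,q)\in\MM(t).
\end{equation}
This holds at $t=0$, and the graph of $\MM$ over a compact time interval is
compact. So if \eqref{claim} fails, it fails at a first time $t^*>0$, for some
$(\sigma,q)\in\MM(t^*)$.

For $t<t^*$, the delayed value $y_k(t)=x(t-\tau_k(t))$ appears in $\MM(t)$ with
the date $\sigma_k=\max(0,t-\tau_k(t))$, and $b(\sigma_k)\leq\frac32b(t)$. Thus
$\mu(x(t),y(t),d(t))\leq\underline b(t)$ for almost all $t<t^*$.

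Suppose that $\sigma<t^*$. Then $(\sigma,q)\in\MM(t)$ for $t\in[\sigma,t^*]$,
and $U(x(t^*),q)\geq b(\sigma)>\underline b(t^*)$. By continuity and
\eqref{R2}, $U(x(\cdot),q)$ is nonincreasing on a left neighborhood of $t^*$.
Hence \eqref{claim} fails before $t^*$, a contradiction.

Suppose that $\sigma=t^*$. Then $V(x(t^*))\geq b(t^*)>\underline b(t^*)$. For
$t<t^*$ close to $t^*$, \eqref{R1} gives
$V(x(t))\geq e^{t^*-t}b(t^*)\geq b(t)$. Since $(t,x(t))\in\MM(t)$, this is again
a contradiction.

So \eqref{claim} holds, and letting $M$ decrease we obtain
\[
V(x(t))\leq(2/3)^{\theta(t)}\max_{B_r^2}U+\chi(\|d\|).
\]
There are $\alpha_1,\alpha_2\in\Kinf$ with $V(x)\geq\alpha_1(|x|)$ and
$\max_{B_r^2}U\leq\alpha_2(r)$ for all $x$ and $r$. This gives (vi). \qed

\subsection{Regions without loops}

The converse rests on a local result, which requires no stability assumption.

\begin{definition}
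Let $N,K\subset\R^n$, let $\Phi:\R^n\times\R^n\to\R$ be smooth and bounded, and
write $\varphi(x)=\Phi(x,x)$. We call $\Phi$ an \emph{$s$-certificate on
$(N,K)$}, with margin $\delta>0$, if for all $x\in N$, all $q,y_k\in K$ and all
$\xi\in F_s(x,y)$,
\begin{align}
\sup_k\Phi(x,y_k)\leq\varphi(x)+\delta&\quad\Rightarrow\quad
\nabla\varphi(x)\cdot\xi\leq-\delta,\tag{C1}\label{C1}\\
\sup_k\Phi(x,y_k)\leq\Phi(x,q)+\delta&\quad\Rightarrow\quad
\nabla_x\Phi(x,q)\cdot\xi\leq0.\tag{C2}\label{C2}
\end{align}
If $K=\R^n$, we speak of an \emph{$s$-certificate on $N$}.
\end{definition}

The margin can always be decreased, and positive multiples of certificates are
certificates.

\begin{theorem}\label{th:local}
Let $N\subset\R^n$ be open and $0\leq s<s'$.
\begin{enumerate}[label=(\alph*)]
\item If there is an $s$-certificate on $N$, then $N$ contains no $s$-loop.
\item If $N$ contains no $s'$-loop, then every compact subset of $N$ has an open
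neighborhood on which there is an $s$-certificate.
\end{enumerate}
\end{theorem}

We need a smooth maximum. Given $\delta>0$, fix a smooth convex function $H$
with $H(t)=\max(t,0)$ for $|t|\geq\delta/4$. For smooth bounded functions
$\Phi(x,q)$ and $\ell(q)$, set
\begin{equation}\label{smax}
\Psi(x,q)=\ell(q)+H\big(\Phi(x,q)-\ell(q)\big).
\end{equation}
Then:
\begin{enumerate}[label=(M\arabic*)]
\item $\max(\Phi,\ell)\leq\Psi\leq\max(\Phi,\ell)+\delta/4$, and $\Psi=\Phi$
wherever $\Phi\geq\ell+\delta/4$;
\item if $\nabla_x\Psi(x,q)\neq0$, then this vector is a positive multiple of
$\nabla_x\Phi(x,q)$, and $\Psi(x,q)\leq\Phi(x,q)+\delta/2$.
\end{enumerate}
Indeed, $\nabla_x\Psi=H'(\Phi-\ell)\nabla_x\Phi$ with $H'\geq0$, and
$H'(\Phi-\ell)\neq0$ forces $\ell<\Phi+\delta/4$.

\begin{lemma}\label{lem:wall}
Let $D$ be compact and $N\supset D$ be open. If there is an $s$-certificate on
$(N,N)$, then there is an $s$-certificate on an open neighborhood of $D$.
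\end{lemma}

\begin{proof}
Let $\Phi$ be the certificate, $\delta$ its margin, and $M=\sup|\Phi|$. Choose a
smooth bounded $\ell$ that equals $-M-\delta$ on an open neighborhood
$N'\subset N$ of $D$ and equals $M+2\delta$ outside $N$. We show that
\eqref{smax} is a certificate on $N'$ with margin $\delta/2$. By (M1),
$\Psi(x,x)=\varphi(x)$ on $N'$.

Let $x\in N'$ and $\sup_k\Psi(x,y_k)\leq\Psi(x,q)+\delta/2$. There is nothing to
check unless $q=x$ or $\nabla_x\Psi(x,q)\neq0$. In both cases
$\Psi(x,q)\leq\Phi(x,q)+\delta/2$. By (M1), the numbers $\ell(q)$, $\ell(y_k)$
and $\Phi(x,y_k)$ are then at most $\Phi(x,q)+\delta\leq M+\delta$. So
$q,y_k\in N$ and the corresponding premise holds for $\Phi$. The conclusion for
$\Phi$ gives the conclusion for $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
(a) Let $z$ be an $s$-loop in $N$, extended periodically. Let $M$ be the maximum
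of $\Phi$ on $z(\R)^2$, attained at $(z(t^*),q)$. By \eqref{C2},
$\Phi(z(\cdot),q)$ is nonincreasing near every time at which it equals $M$. So
it equals $M$ on $(-\infty,t^*]$, and in particular at a time $t$ with $z(t)=q$.
Then $\varphi(z(t))=M$, and by \eqref{C1} $\varphi\circ z$ is strictly
decreasing near $t$. This contradicts the maximality of $M$.

(b) We may assume that $N$ is bounded. Call a compact subset of $N$ \emph{good}
if there is an $s$-certificate on an open set containing it, and \emph{bad}
otherwise. The empty set is good. The union of two disjoint good sets is good,
because two certificates can be patched with a cutoff function of $x$. If the
intersection of a totally ordered family of compact sets lies in an open set,
then so does some member of the family. Hence the intersection of a totally
ordered family of bad sets is bad. Assume that a bad set exists. By Zorn's
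lemma, there is a minimal bad set $D$.

\emph{Step 1: $D$ is not a single point.} Let $D=\{a\}$. Suppose that
$0=\sum_j\lambda_j\xi_j$ is a convex combination of elements of $F_s(a,a)$.
Starting from $a$, move successively with velocity $\xi_j$ for a time
$\lambda_jT$. For small $T$, Lemma~\ref{lem:pert}(a) shows that this closed
polygon is an $(\{a\},s')$-path in $N$, and thus an $s'$-loop. This is
excluded. Since $F_s(a,a)$ is compact, separation and continuity give
$c\in\R^n$ such that $c\cdot\xi\leq-1$ whenever $\xi\in F_s(x,y)$ and $x,y_k$
are close to $a$. A smooth bounded function of $x$ that equals $c\cdot x$ near
$a$ then satisfies the hypothesis of Lemma~\ref{lem:wall}. So $D$ is good, a
contradiction.

\emph{Step 2: some point of $D$ cannot be approached from some other point.}
Fix $s_1\in(s,s')$. Take $\eps$ from Lemma~\ref{lem:pert} for the levels
$s_1<s'$ and a ball containing $N$, small enough that $D+B_{2\eps}\subset N$.
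Let $N_1=\{x:\dist(x,D)<\eps\}$. For $a\in D$, let $S_a$ be the closure of the
set of endpoints of $(D,s_1)$-paths in $N_1$ that start at $a$.

Suppose that $D\subset S_a$ for all $a\in D$. Choose a finite set $E\subset D$,
with at least two points, such that $D\subset E+B_\eps$. For distinct
$a,b\in E$, there are such paths $z:[0,T]\to N_1$ from $a$ with $z(T)$
arbitrarily close to $b$. Their speeds are uniformly bounded, so $T$ stays away
from zero. Adding $e(t)=(t/T)(b-z(T))$ and using Lemma~\ref{lem:pert}(b), we get
an $(E,s')$-path in $N$ from $a$ to $b$. A cyclic concatenation of such paths
through all points of $E$ is an $s'$-loop in $N$, which is excluded. So there
are $a,b\in D$ with $b\notin S_a$.

\emph{Step 3: splitting $D$.} Apply Lemma~\ref{lem:barrier} to $S_a$, with the
levels $s<s_1$ and $\eta<\dist(b,S_a)$. We obtain $\psi$ satisfying
\eqref{barrier} with $K=D$, and $\psi(a)<1=\psi(b)$. By Sard's theorem, $\psi$
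has a regular value $c\in(\psi(a),1)$. The set
$C=\{x\in D:\nabla\psi(x)=0\}$ is the union of the disjoint compact sets
$C\cap\{\psi\leq c\}$ and $C\cap\{\psi\geq c\}$. The first does not contain $b$
and the second does not contain $a$. By minimality of $D$ both are good, and so
is $C$. Let $\Phi_0$ be an $s$-certificate with margin $\delta$ on an open set
$N_0\supset C$.

Choose an open set $N_2\supset D$ whose closure is contained in
$(D+B_\eta)\cap(N_0\cup\{\nabla\psi\neq0\})$. For $\lambda>0$, set
\begin{equation}\label{sum}
\Phi(x,q)=\psi(x)+\lambda\Phi_0(x,q).
\end{equation}
Let $x,q,y_k\in N_2$ and $\xi\in F_s(x,y)$. The term $\psi(x)$ cancels in the
premises of \eqref{C1} and \eqref{C2}. So the premises for $\Phi$ with margin
$\lambda\delta$ are those for $\Phi_0$ with margin $\delta$. If $x\in N_0$, the
conclusions follow, because $\nabla\psi(x)\cdot\xi\leq0$. If $x\notin N_0$,
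then \eqref{barrier} and compactness of $\overline{N_2}\setminus N_0$ give
$\nabla\psi(x)\cdot\xi\leq-2c_0$ for a constant $c_0>0$. For small $\lambda$,
both $\nabla\varphi(x)\cdot\xi$ and $\nabla_x\Phi(x,q)\cdot\xi$ are then at most
$-c_0$. Thus $\Phi$ is an $s$-certificate on $(N_2,N_2)$ with margin
$\min(\lambda\delta,c_0)$. By Lemma~\ref{lem:wall}, $D$ is good, a
contradiction.
\end{proof}

\begin{remark}
The cancellation of $\psi(x)$ in \eqref{sum} is where the second argument is
used. Adding $\psi$ to a one-point function would change the set of admissible
delayed values.
\end{remark}

\subsection{A chain of reachable sets}

For the rest of this section, assume (iii). By Lemma~\ref{lem:loop} and
continuity of $\gamma$,
\begin{equation}\label{loopbound}
\text{every $s$-loop is contained in }B_{\gamma(s)}.
\end{equation}
Call a path \emph{undelayed} if $v=z$. Such a path uses only values that it
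visits. Let $\kappa(r)=\max_{x\in B_r}|f(x,x,0)|/\varrho(x)$. This function is
continuous and nondecreasing, and $\kappa(0)=0$. If $s>\kappa(r)$, any two
points of $B_r$ are joined in $B_r$ by an undelayed path with $\|d\|\leq s$,
namely a segment traversed slowly. Together with the attractivity in (iii),
this shows that for every $s>0$, every point can be steered to $0$ by an
undelayed path with $\|d\|\leq s$. We call this \emph{returning to $0$}.

For $s>0$ and a compact set $K\ni0$, let $R_s(K)$ be the closure of the set of
endpoints of $(K,s)$-paths that start at $0$. This set contains $0$ and
increases with $K$ and $s$. We write $R_s^j$ for the iterates of $R_s$.

\begin{lemma}\label{lem:reach}
Let $r,s>0$, and let $K,K'$ denote compact sets containing $0$.
\begin{enumerate}[label=(\alph*)]
\item $R_s(K)$ is compact. If $\kappa(r)<s$ and $B_r\subset K$, then
$B_r\subset R_s(K)$.
\item For each $s'>s$ there is $\eps>0$ such that, whenever
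$K\subset B_r\cap(K'+B_\eps)$, every point of $R_s(K)$ is the endpoint of a
$(K',s')$-path from $0$ of positive duration.
\item If $K\subset R_s(K)$, then $K\subset B_{\gamma(s)}$.
\item There is $j\geq1$ such that $R_s^j(B_r)\subset B_{2\gamma(s)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K\subset B_{r'}$ and $s'>\max(s,\kappa(r'))$. By
Lemma~\ref{lem:pert}(b), each $(K,s)$-path $z$ from $0$ is an $(E,s')$-path for
some finite $E\subset K$. Follow $z$, return to $0$, and then make a tour of $E$
along undelayed segments in $B_{r'}$, ending at $0$. The result is an
$s'$-loop, so $|z|\leq\gamma(s')$. The second assertion follows from the
undelayed segments in $B_r$.

(b) Take $\eps$ from Lemma~\ref{lem:pert} for a ball containing
$B_r\cup R_s(B_r)$. For $b\in R_s(K)$, choose a $(K,s)$-path $z$ from $0$ with
$|z(T)-b|\leq\eps$. We may assume that $T\geq1$, since the path can first rest
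at $0$. Now add $e(t)=(t/T)(b-z(T))$.

(c) Let $b\in K$ and $s'>s$, and take $\eps$ from (b) for a ball containing $K$.
Choose a finite set $E\subset K$ that contains $0$ and $b$ and satisfies
$K\subset E+B_\eps$. Each point of $E$ is the endpoint of an $(E,s')$-path from
$0$. Following these paths in turn, and returning to $0$ after each, gives an
$s'$-loop. So $|b|\leq\gamma(s')$, and we let $s'$ decrease to $s$.

(d) Fix $\bar s>\max(s,\kappa(r))$. By (a), the sets $L_j=R_{\bar s}^j(B_r)$
increase with $j$. By (c), they lie in $B_{\gamma(\bar s)}$. Let $L$ be the
closure of their union. Since $L_j\to L$ in the Hausdorff distance, (b) gives
$R_s(L)\subset R_{\bar s}(L_j)\subset L$ for large $j$. Hence the sets
$R_s^j(L)$ decrease to a compact set $L'$, and they converge to it in the
Hausdorff distance. For any $s'>s$ and large $j$, (b) gives
$L'\subset R_s(R_s^j(L))\subset R_{s'}(L')$. So $L'\subset B_{\gamma(s)}$ by
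(c), and $R_s^j(B_r)\subset R_s^j(L)\subset B_{2\gamma(s)}$ for large $j$.
\end{proof}

\begin{lemma}\label{lem:chain}
There are bounded open sets $O_i$ and positive numbers $\sigma_i,\rho_i$, for
$i\in\Z$, such that
\[
B_{\rho_i}\subset R_{\sigma_i}(\overline{O_i})\subset O_{i-1},\qquad
\bigcap_{i\in\Z}O_i=\{0\},\qquad
\sigma_i,\rho_i\to\infty\ \text{ as }i\to+\infty.
\]
\end{lemma}

\begin{proof}
For $j\in\Z$, let $r_j=2\gamma(2^j)$, and choose $n_j\geq1$ with
$R_{2^j}^{n_j}(B_{r_{j+1}})\subset B_{r_j}$. Call the list
\[
B_{r_{j+1}},\quad R_{2^j}(B_{r_{j+1}}),\quad\dots,\quad
R_{2^j}^{n_j-1}(B_{r_{j+1}})
\]
the $j$th block. Concatenate the blocks in decreasing order of $j$, and label
the resulting sets $K_i$, with $i\in\Z$ decreasing. If $K_i$ is in the $j$th
block, then $R_{2^j}(K_i)\subset K_{i-1}$. For such $i$, set
$\sigma_i=2^{j-1}$, and let $\rho_i$ be the largest $\rho\leq r_j$ with
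$\kappa(\rho)\leq2^{j-2}$. Both tend to infinity with $i$. By
Lemma~\ref{lem:reach}(a), $B_{\rho_i}$ is contained in $K_i$ and in
$R_{\sigma_i}(K_i)$.

Let $O_i=\{x:\dist(x,K_i)<\eps_i\}$. By Lemma~\ref{lem:reach}(b), we can choose
$\eps_i\in(0,r_j]$ so that
$R_{\sigma_i}(\overline{O_i})\subset R_{2^j}(K_i)\subset O_{i-1}$. For the first
set of the $j$th block, $O_i\subset B_{2r_{j+1}}$. Hence the $O_i$ have only $0$
in common.
\end{proof}

\subsection{Proof that (iii) implies (iv)}

Let $s_i=\frac12\min\{\sigma_i,\gamma^{-1}(\rho_i/4)\}$. These numbers are
positive, and $s_i\to\infty$ as $i\to+\infty$.

\emph{Step 1: one function for each link of the chain.} For each $i$, we
construct a smooth bounded $U_i:\R^n\times\R^n\to\R_+$, with diagonal
$V_i(x)=U_i(x,x)$, such that:
\begin{enumerate}[label=(P\arabic*)]
\item $U_i=0$ on $B_{\rho_i/2}^2$;
\item $U_i$ has a positive lower bound outside $O_{i-1}^2$;
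\item if $x,q,y_k\in O_i$, $\xi\in F_{s_i}(x,y)$, $U_i(x,q)>0$ and
$\sup_kU_i(x,y_k)\leq8U_i(x,q)$, then $\nabla_xU_i(x,q)\cdot\xi\leq0$; if in
addition $q=x$, then $\nabla V_i(x)\cdot\xi\leq-V_i(x)$.
\end{enumerate}
By \eqref{loopbound}, the complement of $B_{\rho_i/4}$ contains no
$2s_i$-loop. Theorem~\ref{th:local}(b) gives an $s_i$-certificate $\Phi_0$ on
$D=\{x\in\overline{O_i}:|x|\geq\rho_i/2\}$. We may assume that
$|\Phi_0|\leq1/10$ and that its margin satisfies $\delta\leq1/10$.

Apply Lemma~\ref{lem:barrier} with $K=\overline{O_i}$, $a=0$, $N=\R^n$ and the
levels $s_i<\sigma_i$, so that $S=R_{\sigma_i}(\overline{O_i})$. By
Lemma~\ref{lem:chain}, for small $\eta$ the function $\psi$ vanishes on
$B_{\rho_i/2}$ and equals $1$ outside $O_{i-1}$. By \eqref{barrier},
$\Phi(x,q)=\psi(x)+\Phi_0(x,q)$ is an $s_i$-certificate on
$(D,\overline{O_i})$ with margin $\delta$. Define $\Psi$ by \eqref{smax} with
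$\ell=\psi-1/4$. By (M1), $\Psi(x,x)=\varphi(x)$ for all $x$, and
\[
\Psi<\tfrac32\ \text{ everywhere},\qquad
\Psi<\tfrac12\ \text{ on }B_{\rho_i/2}^2,\qquad
\Psi\geq\tfrac34\ \text{ outside }O_{i-1}^2.
\]
Let $A=(2\ln8)/\delta$. Set $\omega(t)=\exp(-A/(t-\frac12))$ for $t>\frac12$
and $\omega(t)=0$ otherwise. Then $U_i=\omega\circ\Psi$ satisfies (P1) and (P2).

We have $\omega'\geq A\omega$ on $(\frac12,\frac32]$. So the hypotheses of (P3)
give $\Psi(x,q)>\frac12$ and $\sup_k\Psi(x,y_k)\leq\Psi(x,q)+\delta/2$. There is
nothing to check unless $q=x$ or $\nabla_x\Psi(x,q)\neq0$. In both cases
$\Phi(x,q)\geq\Psi(x,q)-\delta/2>1/10$. Hence $\psi(x)>0$, so that $x\in D$,
and $\sup_k\Phi(x,y_k)\leq\Phi(x,q)+\delta$. Now \eqref{C2} and (M2) give the
first conclusion of (P3). If $q=x$, then \eqref{C1} gives
$\nabla V_i(x)\cdot\xi\leq-A\delta V_i(x)\leq-V_i(x)$.

\emph{Step 2: scaling.} Properties (P1)--(P3) persist when $U_i$ is multiplied
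by a positive constant. Write $M_i=\sup U_i$. By (P2) and induction in both
directions from $i=0$, we can choose the constants so that
\begin{equation}\label{dominate}
U_{i+1}>8M_i\quad\text{outside }O_i^2,\qquad i\in\Z.
\end{equation}
In particular $M_{i+1}>8M_i$. So $M_i\to0$ as $i\to-\infty$ and $M_i\to\infty$
as $i\to+\infty$. By (P1), on each bounded set $U_i$ vanishes for all large $i$.
Thus $U^*=\sup_iU_i$ is finite and continuous, and $U^*(0,0)=0$. By
\eqref{dominate} and Lemma~\ref{lem:chain}, $U^*$ is positive elsewhere and
radially unbounded.

The nondecreasing function $s\mapsto\sup(\{0\}\cup\{4M_i:s_i\leq s\})$ is finite,
because $s_i\to\infty$ as $i\to+\infty$. It tends to $0$ with $s$, because
$\inf_{i\geq i_0}s_i>0$ for each $i_0$. Hence there is $\chi\in\Kinf$ with
$\chi(s_i)\geq4M_i$ for all $i$.

\emph{Step 3: gluing.} We use a multiplicative form of the regularized maximum
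\cite[Chapter~I]{Dem12}. Let $(\lambda_i)_{i\in\Z}$ be independent random
variables with a common smooth density $P$ supported in $[1,2]$, and set
\[
U(x,q)=\mathbb E\Big[\sup_i\lambda_iU_i(x,q)\Big].
\]
Then $U^*\leq U\leq2U^*$. So $U$ is continuous at the origin, and its diagonal
$V$ is positive definite and radially unbounded.

Fix a point other than the origin, and let $I$ be the finite set of indices with
$U_i\geq U^*/3$ at that point. On a neighborhood of the point, $U_i>0$ for
$i\in I$ and $U_i<U^*/2$ for $i\notin I$. There we have $U=G((U_i)_{i\in I})$,
where
\[
G(t)=\int_{\R^I}\Big(\max_{i\in I}\zeta_i\Big)
\prod_{i\in I}\frac{P(\zeta_i/t_i)}{t_i}\,d\zeta,\qquad t\in(0,\infty)^I.
\]
The function $G$ is smooth, nondecreasing in each variable and homogeneous of
degree one, and $\partial_iG(t)=0$ when $t_i<\frac12\max_jt_j$. Hence $U$ is
smooth away from the origin. Let $a_i\geq0$ be the value of $\partial_iG$ at the
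chosen point. By the chain rule and Euler's identity, at that point
\begin{equation}\label{euler}
\nabla U=\sum_{i\in I}a_i\nabla U_i,\qquad U=\sum_{i\in I}a_iU_i,\qquad
a_i>0\ \Rightarrow\ U\leq4U_i.
\end{equation}

Suppose that $U(x,q)>\mu(x,y,d)$, and let $a_i>0$ at $(x,q)$. For every
$j\in\Z$,
\[
U_j(x,y_k)\leq U(x,y_k)<2U(x,q)\leq8U_i(x,q)\leq8M_i,\qquad
U_j(x,q)\leq U(x,q)\leq4M_i.
\]
For $j=i+1$, this and \eqref{dominate} give $x,q,y_k\in O_i$. For $j=i$, it
gives $\sup_kU_i(x,y_k)\leq8U_i(x,q)$. Moreover
$\chi(|d|)<4M_i\leq\chi(s_i)$, so $g(x,y,d)\in F_{s_i}(x,y)$. Thus (P3) applies
to every $i$ with $a_i>0$. Summing by means of \eqref{euler} yields \eqref{R2},
and also \eqref{R1} when $q=x$.

\emph{Step 4: smoothness at the origin.} For $j\geq1$, let $\omega_j$ be a
smooth convex nonnegative function on $\R_+$ that vanishes exactly on $[0,1/j]$.
Then $\omega_j\circ U$ is smooth everywhere. Choose $c_j>0$ so small that
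$\Omega=\sum_jc_j\omega_j$ and $\sum_jc_j\,\omega_j\circ U$ converge locally
uniformly with all their derivatives. Then $\Omega\circ U$ is smooth, and
$\Omega\in\Kinf$ is convex, so that $2\Omega(t)\leq\Omega(2t)$ and
$t\Omega'(t)\geq\Omega(t)$. By the first inequality, the premises of \eqref{R1}
and \eqref{R2} for $(\Omega\circ U,\Omega\circ\chi)$ imply those for $(U,\chi)$.
By the second, the conclusions carry over to $\Omega\circ U$. This proves (iv)
and completes the proof of Theorem~\ref{th:main}. \qed

\section{Relations between one-point and two-point functions}\label{sec:rel}

We first check that, thanks to the free weight $\varrho$, the additive
disturbance excludes no system to which the classical method applies. We then
show that neither the second point nor the disturbance can be removed from
Theorem~\ref{th:main}.

\begin{theorem}\label{th:sharp}
\begin{enumerate}[label=(\alph*)]
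\item If $f$ has a Razumikhin function in the sense of \eqref{classical}, then
\textnormal{(i)--(vi)} hold for some weight $\varrho$.
\item Let $0\leq c\leq1/16$. The scalar system with one delay given by
\begin{equation}\label{example}
f(x,y)=-x\big[(x+y)^2+(x^2-1)^2-c\big],\qquad \varrho=1,
\end{equation}
satisfies \textnormal{(i)--(vi)} but has no Razumikhin function. None of its
two-point Razumikhin functions is of the form $W_1(x)+W_2(q)$ or
$\max\{W_1(x),W_2(q)\}$, and none is real analytic on $\R^2$.
\item If $\varrho=0$ is allowed, then \textnormal{(ii)} implies neither
\textnormal{(v)} nor \textnormal{(vi)}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\varrho$ so that the continuous positive definite function
$b(x)=\alpha(|x|)/\big(2\varrho(x)(1+|\nabla V(x)|)\big)$ is radially unbounded.
After increasing $\chi$, the inequality $V(x)\geq\chi(|d|)$ implies
$|w|\leq b(x)$. So \eqref{classical} holds with $g$, $d$ and $\alpha/2$ in place
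of $f$, $u$ and $\alpha$. If the maximum of $V$ along a periodic solution
exceeded $\chi(\|d\|)$, then $V$ would be strictly decreasing near a time at
which this maximum is attained, which is impossible. Also, $V$ is a strict
Lyapunov function for $\dot x=f(x,x,0)$. Hence (iii) holds.

(b) We verify (iii). First, $f(x,x)=-x[(x^2+1)^2-c]$, so the undelayed system is
globally attractive. Consider a nonzero periodic solution, and let $s=\|w\|$. By
symmetry, we may assume that $M:=\|x\|=\max x$. A periodic solution cannot take
a value that can only be crossed downwards. Hence
$M[(M^2-1)^2-c]\leq s$. If $s\geq1/4$, this gives $M\leq\max(2,s)\leq8s$.

If $s<1/4$, the value $1/2$ is not taken, because $f(1/2,y)\leq-1/4$. The
solution cannot remain above $1/2$, because $f(x,y)<-1/4$ for $x,y>1/2$. So
$M<1/2$, and then $M\leq2s$. Thus (iii) holds with $\gamma(s)=8s$.

Next, $f(1,1)<0\leq f(1,-1)$. If $V(-1)\leq V(1)$, then \eqref{classical} would
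require both $V'(1)f(1,1)<0$ and $V'(1)f(1,-1)<0$, which is impossible. The case
$V(1)\leq V(-1)$ is symmetric. So there is no Razumikhin function. In the same
way, \eqref{R1} forces
\[
U(1,-1)\geq2V(1),\qquad U(-1,1)\geq2V(-1).
\]
For a sum $W_1(x)+W_2(q)$, the two left-hand sides add up to $V(1)+V(-1)$. For a
maximum, both are at most $\max\{V(1),V(-1)\}$. Each case is contradictory.

Finally, let $y_0=-1+\sqrt c$, so that $f(1,y_0)=0$. By \eqref{R1},
$U(1,y_0)\geq2V(1)>0$. For $(x,q)$ close to $(1,y_0)$, the premise of \eqref{R2}
holds with $y=y_0$ and all $w$ in a fixed neighborhood of $0$, and
$f(x,y_0)+w$ takes both signs. So $\nabla_xU=0$ near $(1,y_0)$. An analytic $U$
would then be a function of $q$ alone, which we have just excluded.

(c) Consider $\dot x(t)=-x(t)-x(t-\tau(t))$ with $\tau\leq h$. Variation of
constants gives $|x(t)|\leq\|x_0\|$. Suppose that $L=\limsup_{t\to\infty}|x(t)|$
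is positive, and say $x(t_j)\to L$ with $t_j\to\infty$. Uniformly for
$t\in[t_j-h-1,t_j]$,
\[
x(t_j)\leq e^{t-t_j}x(t)+(1-e^{t-t_j})(L+o(1)).
\]
So $x\to L$ uniformly on these intervals. But then $\dot x\to-2L$ uniformly on
$[t_j-1,t_j]$, a contradiction. Hence (ii) holds.

Now take $\tau=h$ and $x_0=1$. By induction on $j\geq1$,
$x(\sigma h)\to(-1)^j$ as $h\to\infty$, locally uniformly for
$\sigma\in(j-1,j)$. Statement (vi) would give $\beta(1,j-\frac12)\geq1$ for all
$j$, so it fails. Since the proof of (v)$\Rightarrow$(vi) does not use
$\varrho>0$, (v) fails as well.
\end{proof}

\begin{remark}
For \eqref{example} with $c=0$ and $w=0$, the function
$U(x,q)=x^4+16\max(-xq,0)^2$ shows how the second point works. It gives a large
weight to past states whose sign is opposite to that of $x$. Condition
\eqref{R2} holds because $x\,\partial_xU\geq0\geq xf$. The premise of \eqref{R1}
gives $|x+y|\geq\frac34|x|$, so the bracket in \eqref{example} exceeds $1/4$ and
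$V'(x)f(x,y)\leq-V(x)$.
\end{remark}

The construction of $U$ may increase the gain. The asymptotic gain, however, is
determined exactly by the periodic solutions, even for unbounded delays.

\begin{theorem}\label{th:gain}
Assume that \textnormal{(iii)} holds with gain $\gamma$. If
$\inf_k(t-\tau_k(t))\to\infty$, then all maximal solutions of \eqref{syst} are
global and satisfy $\limsup_{t\to\infty}|x(t)|\leq\gamma(\|d\|)$, with the same
$\gamma$.
\end{theorem}

\begin{proof}
By (vi), the solution is bounded, hence global. Let $K\subset\R^n$ be the set of
limit points of $x(t)$ as $t\to\infty$. Let $s'>s=\|d\|$, and take $\eps$ from
Lemma~\ref{lem:pert} for $r=\|x\|+1$. For large $t$, all delayed values lie in
$K+B_{\eps/3}$. Choose large times $t_1$ and $t_2\geq t_1+1$ with
$|x(t_2)-x(t_1)|\leq\eps/3$ and $K\subset x([t_1,t_2])+B_{\eps/3}$. An affine
correction of size at most $\eps/3$ turns $x|_{[t_1,t_2]}$ into a closed curve,
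whose range $K'$ satisfies $K+B_{\eps/3}\subset K'+B_\eps$. By
Lemma~\ref{lem:pert}(b), this curve is an $s'$-loop. So
$K\subset B_{\gamma(s')+\eps}$ by \eqref{loopbound}. Let $\eps\to0$ and then
$s'\to s$.
\end{proof}

\section{Conclusion}

For systems with an additive disturbance, ISS under all bounded time-varying
delays with a common gain can always be certified by two pointwise inequalities
for one smooth function on $\R^n\times\R^n$. The number of points does not
depend on the dimension or on the number of delays, and the delays may be
distributed. Razumikhin's one-point functions are not enough, even for scalar
polynomial equations.

Two limitations remain. First, the proof gives no procedure for computing $U$,
and by Theorem~\ref{th:sharp}(b) a search among polynomials cannot always
succeed. Piecewise polynomial functions are a natural candidate. Second, the
construction of periodic solutions uses delays that are arbitrarily large and
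vary arbitrarily fast. Our converse theorem therefore does not apply when
stability is known only for constant delays, or only under a bound on their
size or rate of variation.

\end{document}
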